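\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\title{Priced Relaxations for Online Prediction with Evolving Constraints:\\ Regret Beyond the Integrality Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\Rel}{\mathbf{Rel}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Env}{\overline{\mathrm{Val}}}
\newcommand{\Loc}{\mathrm{Loc}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\cost}{\mathrm{cost}}
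\newcommand{\cut}{\mathrm{cut}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\maketitle

\begin{abstract}
A forecaster predicts $V$ adversarial labels and competes with the labelings that violate evolving constraints of total weight at most $K$. Rakhlin and Sridharan bounded the regret of a polynomial-time forecaster through an integrality gap of the Lasserre hierarchy. This gap can be infinite even for pairwise constraints on binary labels. We remove it for all such constraints, and for unique games and their relatives on any number $\kappa$ of labels. When $K=0$, our polynomial-time forecaster is within a factor $O(\log^{3/2}(V\kappa))$ of the minimax regret on every instance, although that regret is NP-hard to approximate within $V^{1-\eta}$. When $K>0$, it needs one approximately feasible labeling and is compared with the linear envelope of the minimax regret in the budget. For signed graphs, the gap is replaced by $1+\eta$ at the cost of a polylogarithmic factor. The method attaches a price to each label, and hypercontractivity shows that feasible labelings pay little. A dichotomy theorem shows that, under standard hardness assumptions, the method covers every finite Boolean constraint language with constants for which such a guarantee is possible.
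\end{abstract}

\section{Introduction}

Suppose that software packages are published one at a time, and we must predict whether a certain site will install each of them. A new package comes with constraints: it depends on some earlier packages and conflicts with others. The decisions of the site are arbitrary, but we hope that they are close to a configuration that breaks few constraints. Let $\F_K$ be the set of labelings of all $V$ packages whose violated constraints have total weight at most $K$. We aim to control the regret
$$\Reg=\sum_{t=1}^V\ind{\widehat y_t\ne y_t}-\min_{f\in\F_K}\sum_{t=1}^V\ind{f(t)\ne y_t}.$$
The set $\F_K$ is known only at the end, and even then the minimum is NP-hard to compute.

This model is due to Rakhlin and Sridharan \cite{RS15}. Their forecaster simulates the future constraints and evaluates level $r$ of the Lasserre hierarchy. Their main result \cite[Theorem 3]{RS15} is
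\begin{equation}\label{eq:old}
\E[\Reg]\le 2\,\E\,\Rad(\F_{\gap(r)\cdot K}).
\end{equation}
Here $\Rad$ is Rademacher complexity, and $\gap(r)$ is the integrality gap for minimizing the violated weight \emph{subject to an additional linear inequality}. They also prove a bound $4\,\widetilde\gap(r)\,\E\,\Rad(\F_K)$, with a related gap, under a hypothesis whose weakest form is
\begin{equation}\label{eq:growth}
\Rad(\F_{sK})\le s\,\Rad(\F_K)\qquad\text{for all } s\ge1
\end{equation}
\cite[Theorem 5]{RS15}. As far as we know, these remain the best general polynomial-time guarantees; see also \cite{RS16}.

In the package example, \eqref{eq:old} can be vacuous. With conflicts alone, $\F_0$ consists of the independent sets of a graph. A tractable superset whose Rademacher complexity was always close to that of $\F_0$ would approximate the independence number. So neither a better rounding scheme nor another hierarchy can repair the bound.

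We show that prediction is not subject to this obstruction. Let $\Val(B)$ be the minimax regret against $\F_B$ of a computationally unbounded forecaster who sees all constraints in advance. For binary labels and arbitrary nonnegative pairwise costs, we obtain in polynomial time
\begin{equation}\label{eq:new}
\E[\Reg]\le C\log^2(2V)\Big(1+\E\sup_{s\ge1}\frac{\Val(sK)}{s}\Big).
\end{equation}
Under \eqref{eq:growth}, the supremum is at most $2\Rad(\F_K)$. If $K=0$, it equals $\Val(0)$, and the exponent $2$ improves to $3/2$. There are instances on which \eqref{eq:new} is polylogarithmic while \eqref{eq:old} is linear in $V$ at every fixed level. The method also handles unique games, Potts models and covering constraints. For signed graphs, the first example of \cite{RS15}, it replaces the spectral bound on $\gap(r)$ by $1+\eta$, with a polylogarithmic prefactor and no growth hypothesis.

The idea is to keep a very weak relaxation and charge for its use. We fix one feasible labeling and put a price on each deviation from it. The prices are high enough that no relaxed labeling profits from fitting random signs. They are also low enough that every \emph{feasible} labeling pays little more than the minimax regret. The forecaster can check the first property by sampling. It never needs to check the second, which is how it avoids the hardness of approximation.

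Several ingredients are borrowed. Random playout comes from \cite{CS11,RSS12,RS15}. The link between comparator-dependent regret and penalized Rademacher averages goes back to Cover \cite{Cover} and was developed by Foster, Rakhlin and Sridharan \cite{FRS15}. We also use monotone comparative statics \cite{Topkis}, hypercontractivity \cite{Bonami} and the Frank--Wolfe iteration \cite{FW}. Our contribution is the efficient construction of nearly optimal prices. Other work on graph labeling gives mistake bounds in terms of the cut of the observed labels \cite{CGVZ}, or accelerates Laplacian relaxations \cite{ZSB}. Recent results dispense with knowledge of the covariate distribution \cite{BH26,VBRS26}, but they assume an optimization oracle, which is NP-hard to implement here.

Section~\ref{sec:setting} gives the model, and Section~\ref{sec:relax} reduces prediction to the design of a penalty. Section~\ref{sec:prices} constructs the prices. The main result, Theorem~\ref{thm:main}, is proved in Section~\ref{sec:main} and applied in Section~\ref{sec:examples}. Section~\ref{sec:lower} separates it from \eqref{eq:old} and shows that a restriction on the constraints is necessary. Proofs omitted from the text are in the appendix.

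\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$, and $x(T)=\sum_{i\in T}x_i$ for a vector $x$. The entries of $\eps$ are always independent uniform signs. The letter $C$ denotes absolute constants.

\section{Setting}\label{sec:setting}

In round $t\in[V]$ the forecaster receives $\cI_t$, which consists of new constraints and possibly side information. It predicts $\widehat y_t\in[\kappa]$, where $\kappa\ge2$, and then sees $y_t$. As in \cite{RS15}, the instance $\cI=\cI_{1:V}$ is generated by a process that is unaffected by the play, and the forecaster can sample $\cI_{t+1:V}$ given $\cI_{1:t}$. The label $y_t$ may depend arbitrarily on $\cI_{1:t}$ and on earlier rounds.

A constraint $c$ consists of a tuple of items, a relation on their labels, and a weight $w_c\in(0,\infty]$. Let $\cost(f)$ be the total weight violated by $f\in[\kappa]^V$, and let $\F_B=\{f:\cost(f)\le B\}$. Restrictions that come from side information are written as constraints of infinite weight. The budget $K\ge 0$ is known, and $\F_K$ is assumed nonempty.

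\begin{definition}\label{def:tame}
An instance is \emph{tame} if it has one of the following two types.
\begin{itemize}
\item[(A)] Each constraint is unary, a permutation constraint ``$f(v)=\pi(f(u))$'', or a disjunction ``$f(u)=a$ or $f(v)=b$'', where $u\neq v$.
\item[(B)] We have $\kappa=2$, and there is a label $o$ such that each constraint is unary, a disjunction ``$f(u)=o$ or $f(v)=b$'', or a covering constraint ``$f(v)=o$ for some $v\in S$''.
\end{itemize}
\end{definition}
Type (A) is the weighted form of the 0/1/all constraints of \cite{CCJ}.

\begin{example}\label{ex:pair}
For $\kappa=2$, a disjunction forbids exactly one of the four assignments to a pair. Every nonnegative function of two labels is therefore a sum of weighted disjunctions, and all instances with pairwise costs are tame. This includes classifiers that are monotone in the side information.
\end{example}

Let $M_f\in\{0,1\}^{V\times\kappa}$ have entries $\ind{f(v)=a}$, and put $\Rad(\F_B)=\E_\eps\max_{f\in\F_B}\ip{\eps}{M_f}$. Recall that $\Val(B)$ is the minimax expected regret against $\F_B$ when $\cI$ is known from the start. Its linear envelope is
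$$\Env(K)=\sup_{s\ge1}\Val(sK)/s.$$

Our proof bounds regret by a smaller quantity. For labelings $f,g$, let $D=\{v:f(v)\ne g(v)\}$. For $T\subseteq D$, the \emph{hybrid} $h_T$ equals $f$ on $T$ and $g$ elsewhere. Define
$$R(f,g;B)=\E_\eps\max\{\eps(T):T\subseteq D,\ h_T\in\F_B\},\qquad 
\Loc(K)=\max_{f,g\in\F_K}\ \sup_{s\ge1}\frac{R(f,g;sK)}{s}.$$

\begin{lemma}\label{lem:val}
For $f,g\in\F_B$ we have $R(f,g;B)\le\Val(B)\le2\Rad(\F_B)$. Consequently $\Loc(\alpha K)\le\alpha\Env(K)$ for $\alpha\ge1$.
\end{lemma}

For $\kappa=2$, Cover's theorem \cite{Cover,RS16} gives
\begin{equation}\label{eq:cover}
\Val(B)=\E_\eps\max_{f\in\F_B}\sum_v\eps_v\ind{f(v)=1}.
\end{equation}
In that case uniformly random labels force expected regret $\E\,\Val(K)$ on every forecaster, whatever the process that generates $\cI$.

\section{Online Relaxations with Penalties}\label{sec:relax}

Let $\mathcal M$ be the set of $V\times\kappa$ matrices whose rows are probability vectors. A \emph{penalty} is a function $\pen:\mathcal M\to(-\infty,\infty]$ that is bounded below and finite at $M_f$ for $f\in\F_K$. It may depend on the whole instance $\cI$ and on a random seed $\omega$. Set
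$$\Psi(Y)=\sup_{M\in\mathcal M}\{\ip{Y}{M}-\pen(M)\}.$$
We list $Y$ by its rows and write $e_a$ for the $a$th unit vector.

\begin{center}
\fbox{\begin{minipage}{0.94\textwidth}
In round $t$, sample a continuation $\cI_{t+1:V}$, a fresh seed $\omega$, and sign vectors $\eps_{t+1},\dots,\eps_V\in\{\pm1\}^\kappa$. Using the resulting penalty, compute
$$r_a=\Psi(e_{y_1},\dots,e_{y_{t-1}},e_a,2\eps_{t+1},\dots,2\eps_V),\qquad a\in[\kappa].$$
Draw $\widehat y_t$ from a distribution $q$ that minimizes $\max_a(r_a-q_a)$.
\end{minipage}}
\end{center}

\begin{lemma}\label{lem:playout}
This forecaster satisfies
$$\E[\Reg]\le\E_{\cI,\omega,\eps}\Psi(2\eps)+\E_{\cI}\max_{f\in\F_K}\E_\omega\,\pen(M_f).$$
\end{lemma}

The lemma is a routine extension of \cite[Lemmas 1, 2 and 4]{RS15}. A penalty that is zero on a superset of $\F_K$ and infinite elsewhere puts all of the regret in the first term. We will put almost all of it in the second.

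\section{Prices Based on Hypercontractivity}\label{sec:prices}

This section concerns an arbitrary weighted directed graph. Let $N\ge3$ be an integer and $L=\ln N$. Let $\cA$ be a set of at most $N$ nodes, with arc weights $w_{k\ell}\in[0,N]$. For $z\in[0,1]^{\cA}$ and $T\subseteq S\subseteq\cA$, define
$$H(z)=\sum_{k,\ell}w_{k\ell}(z_k-z_\ell)_+,\qquad H_S(T)=\sum_{k\in T,\ \ell\in S\setminus T}w_{k\ell}.$$
Fix a map $i:\cA\to[N]$ and let $\xi_\ell=\eps_{i(\ell)}$, so that several nodes may share a sign. Finally, let
$$W_\lambda(S)=\E_\eps\max_{T\subseteq S}\{\xi(T)-\lambda H_S(T)\}\ \ge 0.$$

\begin{theorem}\label{thm:prices}
Let $\lambda\ge1$ and $\Lambda=\lceil22\lambda\sqrt L\rceil$. A randomized algorithm, running in time polynomial in the input size, $N$ and $\lambda$, returns $\mu\in[-N,1]^{\cA}$ such that
\begin{align}
&\E_{\mu,\eps}\max_{z\in[0,1]^\cA}\{\ip{\xi-\mu}{z}-\Lambda H(z)\}\le6,\label{eq:high}\\
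&\E\,\mu(S)\le22L^{3/2}\,W_\lambda(S)+1\qquad\text{for every }S\subseteq\cA.\label{eq:low}
\end{align}
\end{theorem}

Thus a single linear penalty cancels the noise on the whole graph, while each set is charged only for the complexity \emph{inside that set}.

The key step finds prices that cancel the profit of a given response to the noise. Let $z=z(\eps)\in[0,1]^\cA$ be such that each $z_\ell$ is nondecreasing in $\eps_{i(\ell)}$. Put $\delta=1/N$ and
\begin{equation}\label{eq:d}
\begin{gathered}
p_\ell=\E z_\ell,\qquad \nu_\ell=\E[\xi_\ell z_\ell],\qquad \gamma_\ell=\sum_k w_{k\ell}\,\E(z_k-z_\ell)_+,\\
d^0_\ell=\frac{\nu_\ell-\delta-\Lambda\gamma_\ell}{p_\ell+\delta},\qquad d_\ell=\max\{d_\ell^0,-N\}.
\end{gathered}
\end{equation}
Roughly, $d_\ell$ is the profit made at $\ell$ per use of $\ell$. Since $\nu_\ell\le p_\ell$, we have $d_\ell\le1$.

\begin{lemma}\label{lem:key}
We have $\ip dp\ge\E[\ip\xi z-\Lambda H(z)]-2$, and $d(S)\le22L^{3/2}W_\lambda(S)$ for every $S\subseteq\cA$.
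\end{lemma}

\begin{proof}
For the first claim, sum over $\ell$ the inequality
$$p_\ell d_\ell\ge p_\ell d^0_\ell=\nu_\ell-\delta-\Lambda\gamma_\ell-\delta d^0_\ell\ge\nu_\ell-\Lambda\gamma_\ell-2\delta.$$

For the second, we smooth $z$ and round it on a logarithmic scale. Let $\rho=L^{-1/2}$, and let $P_\rho$ be the noise operator on the cube. It is an averaging operator that multiplies Fourier coefficients of degree $j$ by $\rho^j$. Bonami's inequality \cite{Bonami} states that $\|P_\rho u\|_2\le\|u\|_{1+\rho^2}$. If $0\le u\le1$ and $\E u\ge\delta$, it gives
\begin{equation}\label{eq:hyper}
\|P_\rho u\|_2\le(\E u)^{1/(1+\rho^2)}\le(\E u)^{1-\rho^2}\le e\,\E u.
\end{equation}
Define
$$X_\ell=\delta+p_\ell+P_\rho z_\ell\in[\delta,3].$$
Independently of $\eps$, draw $\theta\in[\delta,3]$ with density $1/(L'\theta)$, where $L'=\ln(3N)\le2L$. Let $T=\{\ell\in S:X_\ell\ge\theta\}$.

\emph{The gain of $T$.} Given $\eps$, a node $\ell\in S$ lies in $T$ with probability $\ln(X_\ell/\delta)/L'$. Hence $L'\,\E\,\xi(T)=\sum_{\ell\in S}\E[\xi_\ell\ln X_\ell]$. Fix $\ell$, and let a superscript $\pm$ indicate that $\eps_{i(\ell)}$ is set to $\pm1$. Put
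$$u=\tfrac12(z_\ell^+-z_\ell^-),\qquad U=\tfrac12(X_\ell^+-X_\ell^-)=\rho P_\rho u,\qquad m=\tfrac12(X_\ell^++X_\ell^-).$$
Monotonicity gives $0\le u\le1$, and $\E u=\nu_\ell$. Since $0\le U<m$,
$$\E[\xi_\ell\ln X_\ell]=\frac12\,\E\ln\frac{m+U}{m-U}\ge\E\frac Um\ge0.$$
Suppose that $\nu_\ell\ge\delta$, so that $p_\ell\ge\delta$ as well. By \eqref{eq:hyper}, $\|U\|_2\le e\rho\nu_\ell$ and $\|m\|_2\le\|X_\ell\|_2\le(1+e)(p_\ell+\delta)$. Two applications of Cauchy--Schwarz give
$$\E\frac Um\ge\frac{(\E U)^2}{\E[Um]}\ge\frac{\rho^2\nu_\ell^2}{\|U\|_2\|m\|_2}\ge\frac{\rho\,\nu_\ell}{11(p_\ell+\delta)}.$$
Nodes with $\nu_\ell<\delta$ contribute a nonnegative amount. Therefore
\begin{equation}\label{eq:gain}
L'\,\E\,\xi(T)\ge\frac\rho{11}\sum_{\ell\in S}\frac{\nu_\ell-\delta}{p_\ell+\delta}.
\end{equation}

\emph{The cost of $T$.} An arc $k\to\ell$ inside $S$ is cut when $X_\ell<\theta\le X_k$. Given $\eps$, this has probability
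$$\frac{(\ln X_k-\ln X_\ell)_+}{L'}\le\frac{(X_k-X_\ell)_+}{L'(p_\ell+\delta)}.$$
Jensen's inequality gives $\E(X_k-X_\ell)_+\le2\,\E(z_k-z_\ell)_+$, so
\begin{equation}\label{eq:cutcost}
L'\,\E H_S(T)\le2\sum_{\ell\in S}\frac{\gamma_\ell}{p_\ell+\delta}.
\end{equation}

Since $\Lambda\ge22\lambda/\rho$, inequalities \eqref{eq:gain} and \eqref{eq:cutcost} yield
$$W_\lambda(S)\ge\E[\xi(T)-\lambda H_S(T)]\ge\frac{\rho}{11L'}\,d^0(S).$$
This proves the claim if $d=d^0$ on $S$. Otherwise some coordinate in $S$ equals $-N$ and the others are at most $1$, so $d(S)\le0$.
\end{proof}

Theorem~\ref{thm:prices} follows by repeatedly moving the current prices towards the vector $d$ of the best response to them. The appendix gives the details.

\section{Regret Bounds Based on \emph{One} Feasible Labeling}\label{sec:main}

\begin{theorem}\label{thm:main}
Suppose that the instance is tame almost surely. Let $\alpha\ge1$, and suppose that a polynomial-time algorithm, given the complete instance, finds a member of $\F_{\alpha K}$ with probability at least $1-1/V$. Then there is a polynomial-time forecaster with
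$$\E[\Reg]\le C\log^{3/2}(V\kappa)\big(1+\E\,\Loc(\alpha K)\big)\le C\log^{3/2}(V\kappa)\big(1+\alpha\,\E\,\Env(K)\big).$$
\end{theorem}

\begin{proof}
The second inequality is Lemma~\ref{lem:val}. Enlarging the budget only increases regret, so we may rename $\alpha K$ as $K$ and assume $\alpha=1$. Fix an instance. We construct a penalty and bound the two terms of Lemma~\ref{lem:playout}. Let $g$ be the labeling returned by the algorithm, and set $N=2V\kappa$ and $L=\ln N$.

\emph{Step 1: the graph.} Let $\cA=\{(v,a):a\ne g(v)\}$. Two kinds of constraints create arcs.
\begin{itemize}
\item A permutation constraint satisfied by $g$ creates arcs in both directions between $(u,a)$ and $(v,\pi(a))$, for every $a\ne g(u)$.
\item A disjunction with exactly one alternative true under $g$, say $g(u)=a$ and $g(v)\ne b$, creates the arcs $(u,a')\to(v,b)$ for all $a'\ne a$.
\end{itemize}
An arc created by $c$ has weight $w_c/K$, read as $\infty$ if $K=0$. Add the weights of parallel arcs, and then cap each weight at $N$.

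For $f\in\F_K$, let $S_f=\{(v,f(v)):f(v)\ne g(v)\}$. We identify this set with the set $D$ on which $f$ and $g$ differ. A constraint satisfied by $f$ creates no arc leaving $S_f$, and any other constraint creates at most two. Hence
\begin{equation}\label{eq:Hf}
H(\mathbf 1_{S_f})\le2.
\end{equation}

\emph{Step 2: the penalty.} For $M\in\mathcal M$, let $z$ be its restriction to $\cA$. The rows of $M$ sum to one, so
$$\ip\eps M=\ip{\eps}{M_g}+\ip{\xi^1+\xi^2}{z},\qquad \xi^1_{(v,a)}=\eps_{v,a},\quad \xi^2_{(v,a)}=-\eps_{v,g(v)}.$$
Both noise vectors have the form allowed in Section~\ref{sec:prices}, and each has independent coordinates on $S_f$. Let $\lambda_j=2^j$ for $0\le j\le J=\lceil\log_2(272(V+1)\sqrt L)\rceil$. Apply Theorem~\ref{thm:prices} with $\lambda_j$ to each noise vector, obtaining $\Lambda_j$ and prices $\mu^{j,1},\mu^{j,2}$. Define
$$\pen_j(M)=2\ip{\mu^{j,1}+\mu^{j,2}}{z}+4\Lambda_jH(z),\qquad \pen=\min_j\pen_j.$$
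Evaluating $\Psi$ takes $J+1$ linear programs, so the forecaster runs in polynomial time.

The maximum in \eqref{eq:high} is nonnegative, because $z=0$ is allowed. We may therefore bound the maximum over $j$ by a sum:
\begin{equation}\label{eq:first}
\E\,\Psi(2\eps)\le2\sum_{j=0}^J\sum_{n=1}^2\E\max_{z\in[0,1]^\cA}\{\ip{\xi^n-\mu^{j,n}}z-\Lambda_jH(z)\}\le24(J+1)\le CL.
\end{equation}

\emph{Step 3: small cuts give feasible hybrids.} Fix $f\in\F_K$, and condition on an outcome $g\in\F_K$. Put $\beta=8(1+\Loc(K))$ and
$$Z_s=\max\{\eps(T):T\subseteq S_f,\ H_{S_f}(T)\le s\}.$$
We claim that $\E Z_s\le s\beta$ for every integer $s\ge1$. For $s\ge N$ this follows from $Z_s\le V$. Let $s<N$ and $H_{S_f}(T)\le s$, so that $T$ cuts no capped arc inside $S_f$.

Consider a non-covering constraint that $f$ and $g$ satisfy and $h_T$ violates. It cannot be unary. If it is a permutation constraint, then both of its items lie in $D$ and exactly one lies in $T$. If it is a disjunction, then $f$ and $g$ share no true alternative. Up to symmetry this means $g(u)=a\ne f(u)$ and $f(v)=b\ne g(v)$, with $u\in T$ and $v\notin T$. In both cases the constraint creates an arc from $T$ to $S_f\setminus T$.

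Such constraints therefore have total weight at most $sK$. Adding those violated by $f$ or $g$, we find that $h_T$ violates non-covering constraints of weight at most $(s+2)K$. For type (A), this gives $\E Z_s\le R(f,g;(s+2)K)$.

For type (B), let $h\wedge h'$ be the labeling that equals $o$ exactly where $h$ or $h'$ does. With $D_o=\{v\in D:f(v)=o\}$, we have
$$h_T\wedge f=h_{T\cup D_o},\qquad h_T\wedge g=h_{T\cap D_o}.$$
A non-covering constraint violated by $h\wedge h'$ is violated by $h$ or by $h'$. A covering constraint violated by $h\wedge h'$ is violated by both. So the two displayed hybrids lie in $\F_{(s+3)K}$. Moreover, $\eps(T)=\eps(T\cup D_o)+\eps(T\cap D_o)-\eps(D_o)$, and the last term has mean zero. For either type we conclude that
$$\E Z_s\le2R(f,g;(s+3)K)\le2(s+3)\Loc(K)\le s\beta.$$

\emph{Step 4: the price of $f$.} Khintchine's inequality gives
\begin{equation}\label{eq:khin}
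\E\,\eps(T)_+\ge\sqrt{|T|/8}.
\end{equation}
The empty set is allowed in $Z_s$, so every allowed set has $|T|\le8s^2\beta^2$. Thus $Z_s$ is a convex, $\sigma$-Lipschitz function of $\eps$, with $\sigma^2=8s^2\beta^2$. Such a function exceeds its mean by more than $x$ with probability at most $e^{-x^2/(8\sigma^2)}$ \cite[Theorem 6.10]{BLM}. Take $x=16s\beta\sqrt L$ and a union bound over $s<N$. With probability at least $1-N^{-3}$,
$$Z_s\le17s\beta\sqrt L\qquad\text{for all integers }s\ge1.$$

Since $\Loc(K)\le V$, some $j\le J$ satisfies $34\beta\sqrt L\le\lambda_j\le68\beta\sqrt L$. If $H_{S_f}(T)>1$, then $\lceil H_{S_f}(T)\rceil\le2H_{S_f}(T)$, so on the event above $\eps(T)\le\lambda_jH_{S_f}(T)$. For both noise vectors it follows that
$$W_{\lambda_j}(S_f)\le\E Z_1+VN^{-3}\le\beta+1.$$
By \eqref{eq:low} and \eqref{eq:Hf},
$$\E[\pen(M_f)\mid g]\le4\big(22L^{3/2}(\beta+1)+1\big)+8\Lambda_j\le CL^{3/2}\beta.$$
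If $g\notin\F_K$, which has probability at most $1/V$, we use $\pen(M_f)\le\pen_0(M_f)\le4V+8\Lambda_0$ instead. Hence $\E_\omega\pen(M_f)\le CL^{3/2}\beta$ for every $f\in\F_K$. Together with \eqref{eq:first} and Lemma~\ref{lem:playout}, this proves the theorem.
\end{proof}

We make three comments. First, $\alpha$ differs in kind from $\gap(r)$. It concerns plain minimization of the violated weight, with no linear side condition. It equals $1$ whenever a feasible labeling is evident, as in the package example, where one may install nothing.

Second, the guarantee can be combined with \eqref{eq:old}. Exponential weights over the two forecasters attains the smaller of the two bounds, up to an additive $\sqrt V$.

Third, $\Env(K)$ can exceed $\Val(K)$ when $K>0$ and the minimax regret grows faster than linearly in the budget. Corollary~\ref{cor:perm} removes the envelope for permutation constraints. We do not know whether it can be removed for all tame instances, or whether the exponent $3/2$ is optimal.

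\section{Examples}\label{sec:examples}

Each application needs only an algorithm for finding $g$. In the approximation algorithms quoted below, infinite weights are replaced by a number larger than $\alpha K$. Weights are otherwise handled by the usual scaling and repetition of constraints.

\paragraph{Hard Constraints}
A satisfying labeling can be found in polynomial time for type (A) by \cite{CCJ}, and for type (B) by unit propagation. For $K=0$, every tame process therefore admits
$$\E[\Reg]\le C\log^{3/2}(V\kappa)\,(1+\E\,\Val(0)).$$
The comparison is with the minimax regret itself. The upper and lower bounds of \cite{RS15} differ by a factor of order $\kappa$ even when the gap is one.

\paragraph{Binary Labels with Pairwise or Covering Constraints}
Minimizing the violated weight of a 2-CNF formula admits an $O(\sqrt{\log V})$-approximation \cite{ACMM}. With Example~\ref{ex:pair}, this proves \eqref{eq:new}. For type (B) with covering constraints of size at most $k$, one can take $\alpha=O(k)$ \cite{KSTW}.

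\paragraph{Signed Graphs, Unique Games and Potts Models}
Permutation constraints lead to undirected cuts, and for these a form of \eqref{eq:growth} always holds.

\begin{lemma}\label{lem:growth}
For an undirected graph on $n$ vertices with nonnegative weights, let $Z(B)=\E\max\{\eps(T):\cut(T)\le B\}$. Then $Z(sB)\le Cs\log^{7/2}(2n)\,Z(B)$ for all $B\ge0$ and $s\ge1$.
\end{lemma}

\begin{corollary}\label{cor:perm}
The following bounds are attained in polynomial time, for every generating process and every $K$.
\begin{itemize}
\item[(i)] For signed graphs, that is, $\kappa=2$ with equality and inequality constraints, and for every $\eta\in(0,1]$,
$$\E[\Reg]\le C\eta^{-1}\log^{11/2}(2V)\,\big(1+\E\,\Val((1+\eta)K)\big).$$
\item[(ii)] For Potts models, that is, equality and unary constraints, $\E[\Reg]\le C\log^5(V\kappa)(1+\E\,\Val(6K))$.
\item[(iii)] For unique games, that is, permutation constraints, $\E[\Reg]\le C\log^5(V\kappa)(1+\E\,\Val(CK\log (2V)))$.
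\end{itemize}
\end{corollary}

In cases (i) and (iii), the bounds of \cite{RS15} enlarge the budget by the reciprocal of the $r$th smallest eigenvalue of a normalized Laplacian. For fixed $r$, that factor is polynomial in $V$ on paths and grids.

\section{Lower Bounds}\label{sec:lower}

We first show that no tractable superset of the benchmark can yield Theorem~\ref{thm:main} through its Rademacher complexity. Given a graph $G$ on $[V]$, let $\kappa=2$ and $K=1/2$. In the first round, reveal for each edge the unit-weight constraint ``$f(u)=1$ or $f(v)=1$''.

\begin{proposition}\label{prop:sep}
Let $Q(G,\eps)$ be computable in polynomial time up to additive error $1$, and suppose that $\max_{f\in\F_K}\ip\eps{M_f}\le Q(G,\eps)\le V$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for every $\eta\in(0,1/2)$ there are infinitely many graphs on which $\E_\eps Q(G,\eps)\ge V^{1-\eta}/4$, while the forecaster of Theorem~\ref{thm:main} has regret $O(V^\eta\log^{3/2}V)$.
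\end{proposition}

The proof of \eqref{eq:old} bounds the expected value of the level-$r$ program by $\Rad(\F_{\gap(r)K})$. Taking that value as $Q$ shows that the right side of \eqref{eq:old} is at least $V^{1-\eta}/2$ on these graphs.

There is also an unconditional separation. A uniformly random graph has independence number $O(\log V)$ with high probability. Yet, with high probability, each fixed level of the hierarchy is consistent with an independent set of an exactly prescribed size $V^{\Omega(1)}$ \cite{MPW}. Then $\gap(r)=\infty$ and \eqref{eq:old} reads $\E[\Reg]\le V$, whereas Theorem~\ref{thm:main} gives $O(\log^{5/2}V)$.

Next we show that, for binary labels, the restriction to tame constraints is necessary. Write the labels as $0,1$. Let $\Gamma$ be a finite set of Boolean relations that includes the constants $\{0\}$ and $\{1\}$. A $\Gamma$-instance uses only relations from $\Gamma$, and an item may be repeated within a constraint. An operation \emph{preserves} $\Gamma$ if each relation is closed under its coordinatewise application.

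\begin{theorem}\label{thm:dich}
If $\Gamma$ is preserved by the ternary majority, by $x\wedge(y\vee z)$, or by $x\vee(y\wedge z)$, then a polynomial-time forecaster for $\Gamma$-instances satisfies
$$\E[\Reg]\le C_\Gamma\log^2(2V)\,(1+\E\,\Env(K)).$$
For any other $\Gamma$, suppose that for some $\eta>0$ a polynomial-time forecaster has expected regret $O(V^{1/2-\eta}(1+\Val(0)))$ on all satisfiable $\Gamma$-instances that are revealed in the first round, with $K=0$. Then conjunctions or parities are agnostically learnable in polynomial time under arbitrary distributions.
\end{theorem}

Agnostic learning of parities would solve learning parity with noise. Agnostic learning of conjunctions would give a PAC learner for DNF formulas \cite{KSS}, contradicting the random $k$-SAT assumption of \cite{DS}. The classification resembles Dalmau's dichotomy for noise-free learning of quantified formulas \cite{Dalmau}, in which affine relations are on the easy side.

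\appendix
\section{Proofs}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:val}}]
Let $y_v=f(v)$ if $\eps_v=1$, and $y_v=g(v)$ otherwise. Every forecaster has expected loss at least $|D|/2$. The hybrid $h_T$ has loss $|\{v\in D:\eps_v=1\}|-\eps(T)$. This gives $R(f,g;B)\le\Val(B)$.

For the upper bound, apply Lemma~\ref{lem:playout} with the penalty that is zero on $\{M_h:h\in\F_B\}$ and infinite elsewhere. Finally, $\Val(s\alpha K)/s\le\alpha\Env(K)$ for all $s\ge1$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:playout}}]
Fix the samples drawn in round $t$, and let $\psi$ denote $\Psi$ as a function of its $t$th row. Then $\psi$ is convex and $r_a=\psi(e_a)$. By the minimax theorem,
$$\min_q\max_a(r_a-q_a)=\max_\pi\big\{\E_{a\sim\pi}\psi(e_a)-\|\pi\|_\infty\big\},$$
where $\pi$ ranges over distributions on $[\kappa]$. The $t$th row of any $M\in\mathcal M$ has inner product at most $\|\pi\|_\infty$ with $\pi$. Hence $\psi(e_a)-\|\pi\|_\infty\le\psi(e_a-\pi)$. By convexity,
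$$\E_{a\sim\pi}\psi(e_a-\pi)\le\E_{a,b\sim\pi}\psi(e_a-e_b)\le\E_{a\sim\pi}\frac{\psi(2e_a)+\psi(-2e_a)}2\le\E_{\eps_t}\psi(2\eps_t).$$
The last step is Jensen's inequality in the coordinates of $\eps_t$ other than $a$.

Define $\Rel_t=\E[\Psi(e_{y_1},\dots,e_{y_t},2\eps_{t+1},\dots,2\eps_V)\mid\cI_{1:t}]$. Here the labels are held fixed, and the expectation is over the continuation, the seed and the signs. Averaging the inequality above over the samples of round $t$ gives, for every value of $y_t$ and conditionally on the past,
$$\Rel_t-\Pr(\widehat y_t=y_t)\le\E[\Psi(e_{y_1},\dots,e_{y_{t-1}},2\eps_t,\dots,2\eps_V)\mid\cI_{1:t}].$$
The average of the right side over $\cI_t$ is $\Rel_{t-1}$. Summing over $t$ gives
$$\E\,\Rel_V-\E\sum_t\ind{\widehat y_t=y_t}\le\E\,\Psi(2\eps).$$
It remains to note that $\Rel_V\ge\sum_t\ind{f(t)=y_t}-\E_\omega\pen(M_f)$ for every $f\in\F_K$.
\end{proof}

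\begin{proof}[\textbf{Proof of Theorem~\ref{thm:prices}}]
For fixed $\mu$, put
$$F_\xi(z)=\ip{\xi-\mu}z-\Lambda H(z)-\|z\|_2^2/N,\qquad\Phi(\mu)=\E_\eps\max_{z\in[0,1]^\cA}F_\xi(z).$$
The maximizer $z(\eps)$ is unique. It can be computed in polynomial time by convex quadratic programming.

\emph{Monotonicity.} Let $\xi\le\xi'$, with maximizers $z$ and $z'$. In this proof, $\wedge$ and $\vee$ denote the coordinatewise minimum and maximum. The function $H$ is submodular and the other terms are separable, so
$$F_\xi(z\wedge z')+F_{\xi'}(z\vee z')\ge F_\xi(z)+F_{\xi'}(z').$$
Uniqueness forces $z\wedge z'=z$. Thus Lemma~\ref{lem:key} applies to $z(\eps)$. The vectors $p$ and $d$ of \eqref{eq:d} then satisfy
\begin{equation}\label{eq:progress}
\ip{d-\mu}p\ge\Phi(\mu)-2.
\end{equation}

\emph{Estimation.} The quantities $p_\ell,\nu_\ell,\gamma_\ell$ are means of efficiently sampled variables with values in $[0,1]$, $[-1,1]$ and $[0,N^2]$. On this box, $d_\ell$ is a Lipschitz function of them, with constant polynomial in $N$ and $\lambda$. Substitute the empirical means of polynomially many samples, and round down to multiples of $1/(2N)$. This gives $\widehat d\in[-N,1]^\cA$ with $\E\|\widehat d-d\|_1\le1$.

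\emph{Iteration.} Start at $\mu=0$. Repeat the update $\mu'=(1-\tau)\mu+\tau\widehat d$ for $N^4\lceil L\rceil$ steps, with $\tau=N^{-4}$ and fresh samples at each step. Since $F_\xi$ is $(2/N)$-strongly concave, the gradient $\nabla\Phi=-p$ is $(N/2)$-Lipschitz. Also $\|\widehat d-\mu\|_2^2\le4N^3$. By \eqref{eq:progress},
$$\E[\Phi(\mu')\mid\mu]\le\Phi(\mu)-\tau\ip{d-\mu}{p}+\tau+\tau^2N^4\le(1-\tau)\Phi(\mu)+4\tau.$$
Since $\Phi(0)\le N$, the final iterate has $\E\,\Phi(\mu)\le4+Ne^{-L}=5$. Dropping the quadratic term adds at most $1$, which proves \eqref{eq:high}.

The final iterate is a combination of the vectors $\widehat d$, with deterministic nonnegative coefficients that sum to at most one. By Lemma~\ref{lem:key}, each of these vectors satisfies $\E\,\widehat d(S)\le22L^{3/2}W_\lambda(S)+1$. This proves \eqref{eq:low}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:growth}}]
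The case $B=0$ is trivial. For $B>0$ we may cap the weights at $2sB$. We use R\"acke's decomposition \cite{Racke,HHR}, applied to each connected component, in the following form. There is a rooted tree of height $O(\log 2n)$ whose leaves are the vertices. Identify each tree edge with the cluster $A$ of leaves below it, and give it capacity $\cut(A)$. Then every vertex set $T$ can be separated from its complement by tree edges of total capacity at most $q\cdot\cut(T)$, where $q=O(\log^3 2n)$.

Let $\cut(T)\le sB$, and let $\mathcal C$ be such a set of tree edges. Telescoping from the root expresses $\mathbf 1_T$ as a combination of the all-ones vector and the vectors $\mathbf 1_A$, $A\in\mathcal C$, with coefficients in $\{-1,0,1\}$. Let $\Theta=\max_A|\eps(A)|/\sqrt{|A|}$, where the maximum is over all clusters, including the whole vertex set. There are at most $2n$ distinct clusters, so $\E\,\Theta\le C\sqrt{\log 2n}$. Moreover,
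$$\eps(T)\le\Theta\Big(\sqrt n+\sum_{A\in\mathcal C}\sqrt{|A|}\Big).$$

By \eqref{eq:khin}, $\sqrt n\le\sqrt8\,Z(B)$. At most $qs$ members of $\mathcal C$ have capacity above $B$, and each contributes at most $\sqrt n$. Pack the remaining members greedily into groups of total capacity at most $B$, separately at each depth. This uses at most $2qs+O(\log 2n)$ groups. The clusters in a group are disjoint, and every union of them has cut at most $B$. Taking the union of those with $\eps(A)>0$ shows, by \eqref{eq:khin}, that the group contributes at most $\sqrt8\,Z(B)$.

The expression in parentheses is therefore at most $Cs\log^3(2n)Z(B)$, uniformly in $T$. Take the maximum over $T$ and then the expectation.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:perm}}]
For (i), let $Z$ refer to the underlying unsigned graph, and fix $f^\circ\in\F_K$. For any $f$, the set $T=\{v:f(v)\ne f^\circ(v)\}$ satisfies $|\cost(f)-\cut(T)|\le K$. By \eqref{eq:cover} and the symmetry of the signs,
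$$Z(B-K)\le\Val(B)\le Z(B+K)\qquad\text{for }B\ge K.$$
Lemmas~\ref{lem:val} and~\ref{lem:growth} give
$$\Loc(\alpha K)\le\sup_{s\ge1}\frac{Z(2s\alpha K)}s\le\frac{C\alpha}\eta\log^{7/2}(2V)\,Z(\eta K)\le\frac{C\alpha}\eta\log^{7/2}(2V)\,\Val((1+\eta)K).$$
Now apply Theorem~\ref{thm:main} with $\alpha=O(\sqrt{\log V})$ \cite{ACMM}.

For (ii) and (iii), put $B=\alpha K$ and fix $f,g\in\F_B$. Form the graph on $D$ whose edges are the permutation constraints inside $D$ that both $f$ and $g$ satisfy. The hybrid $h_T$ violates such a constraint exactly when $T$ cuts it. Any other constraint violated by $h_T$ is violated by $f$ or $g$. Thus $\cut(T)\le\cost(h_T)\le\cut(T)+2B$, and
$$R(f,g;sB)\le Z(sB)\le Cs\log^{7/2}(2V)\,Z(B)\le Cs\log^{7/2}(2V)\,R(f,g;3B).$$
It follows that $\Loc(B)\le C\log^{7/2}(2V)\Val(3B)$. Minimum cost can be approximated within $\alpha=2$ for Potts models \cite{KT} and within $\alpha=O(\log V)$ for unique games \cite{GT}.
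\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:sep}}]
Let $a(G)$ be the independence number. A set that induces at most $s/2$ edges has at most $a(G)+s/2$ vertices. Always predicting $1$ therefore shows that $\Val(sK)\le a(G)+s/2$. The constant labeling $1$ is feasible, so Theorem~\ref{thm:main} applies with $\alpha=1$ and gives regret $O(a(G)\log^{3/2}V)$.

On the other hand, optimizing over the subsets of a maximum independent set gives
$$\E_\eps Q(G,\eps)\ge\Rad(\F_K)\ge a(G)/2.$$
It is NP-hard to distinguish $a(G)\le V^\eta$ from $a(G)\ge V^{1-\eta}$ \cite{Zuck}. If all large graphs of the first kind had $\E_\eps Q<V^{1-\eta}/4$, then estimating $\E_\eps Q$ by sampling would distinguish the two kinds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:dich}}]
\emph{The tractable cases.} A relation preserved by majority is a conjunction of clauses of size at most two. A relation preserved by $x\wedge(y\vee z)$ is a conjunction of unit clauses, implications and all-negative clauses. The third case is dual. No auxiliary variables are needed in these representations \cite{CKZ}.

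Replace each constraint by its clauses, each with the original weight. If each relation needs at most $m_\Gamma$ clauses, the result is a tame instance with $\cost\le\cost'\le m_\Gamma\cost$. Apply Theorem~\ref{thm:main} to it with budget $m_\Gamma K$ and the values of $\alpha$ from Section~\ref{sec:examples}. The new benchmark contains $\F_K$, and its envelope is at most $m_\Gamma\Env(K)$.

\emph{Gates.} Suppose that none of the three operations preserves $\Gamma$. Since $\Gamma$ contains the constants, all operations that preserve it are idempotent. By Post's classification \cite{Post}, they are either the projections alone, or the clone generated by one of $\wedge$, $\vee$ and $x\oplus y\oplus z$.

Consider the indicator instance of \cite{JCG}, whose items are the points of $\{0,1\}^3$. For each relation in $\Gamma$ and any three of its tuples $r^1,r^2,r^3$, impose the relation on the items $((r^1_j,r^2_j,r^3_j))_j$. The solutions $\phi$ are exactly the ternary operations that preserve $\Gamma$. From this instance we build a constant-size AND or XOR gate in which each assignment of the two inputs extends to \emph{exactly one} solution.
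\begin{itemize}
\item For $x\oplus y\oplus z$, the solutions are the three projections and their sum. The inputs $\phi(100),\phi(010)$ take each pair of values once, and $\phi(110)$ is their XOR.
\item For $\wedge$, impose $\phi(011)=0$. The solutions are then $x$, $x\wedge y$, $x\wedge z$ and $x\wedge y\wedge z$. The inputs $\phi(110),\phi(101)$ take each pair of values once, and $\phi(100)$ is their AND. The case of $\vee$ follows by exchanging the labels.
\item For projections, the instance states that $\phi(100)+\phi(010)+\phi(001)=1$, and it also contains the complements of these three items. Use three copies to impose $a+b+\bar x=1$, $a+c+\bar y=1$ and $b+c+d=1$. For each $(x,y)$ there is a unique solution, and it has $a=x\wedge y$.
\end{itemize}

\emph{The learner.} Take i.i.d.\ examples $(x^t,y_t)\in\{0,1\}^n\times\{0,1\}$ for $t\in[m]$. Create free items $u_1,\dots,u_n$. For each $t$, start from a fresh constant item and use a chain of gates to compute either $\bigwedge_{i:x^t_i=0}u_i$ or $\bigoplus_{i:x^t_i=1}u_i$, according to the gate available. As $u$ varies, the outputs range over all monotone conjunctions, or all parities, evaluated at the examples.

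The instance has $V=O(mn)$ items and exactly $2^n$ solutions. The standard bound for finitely many experts gives $\Val(0)=O(\sqrt{nV})$. The assumed regret is therefore $O((mn)^{1-\eta}\sqrt n)$.

Present the $m$ output items first, with labels $y_1,\dots,y_m$, and label the remaining items uniformly at random. On those remaining items, the forecaster and every fixed choice of $u$ have the same expected loss. So the expected error rate over the first $m$ rounds is at most
$$\mathrm{opt}+O(n^{3/2}m^{-\eta}),$$
where $\mathrm{opt}$ is the smallest population error in the class.

To classify a test point, choose $t\in[m]$ uniformly, substitute the point for $x^t$, and return the prediction made in round $t$. That prediction does not use $y_t$, so its expected error obeys the same bound. Polynomially many examples thus give any inverse-polynomial excess error, and repetition with validation gives high confidence. General conjunctions reduce to monotone ones by appending the negated features.
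\end{proof}

\end{document}
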